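# A CUBE-ROOT THRESHOLD FOR EXACT IMPUTATION BY TANH ECHO STATE NETWORKS STARTED AT REST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reservoir-based imputation assumes that the incomplete time series is the output of an echo state network (ESN) of moderate size. We determine, up to absolute constants, when this assumption fixes a missing value. We consider exact data and tanh ESNs with N neurons, p inputs, no hidden bias, zero initial state, and an unspecified leakage rate in (0,1]. Suppose a missing time s ≥ N follows some observation. For almost every input, its value is determined when covering the observed times takes more than 10N(N+p) windows of length N. It is not determined when N ≥ 12 and N(N+p)/1500 windows suffice. The counterexample is a contractive ESN with leakage rate one. For a scalar input and a record of length T with a fixed positive fraction observed, the critical size at missing times s ≥ T^{1/3} is therefore of order T^{1/3}, although counting parameters suggests T^{1/2}. Likewise, a single generic run must have length of order N²(N+p) to distinguish all input-output maps in this class.

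## 1 INTRODUCTION

Multivariate recordings often lose one component for a while and keep the others. A natural remedy is to model the damaged component as the output of a dynamical system driven by the intact ones. The paper *Layer-Varying Deep Reservoir Computing Architecture*, cited below as LV, does this with a cascade of ESN layers called DL-DRCN. Its Corollary 4.3 asserts exact recovery whenever every layer can reproduce the true series. No condition is placed on the mask, and the reservoir size is bounded only from below.

A large reservoir, however, can reproduce several series that agree on all observations. The question is how large it may be before this happens. An ESN has about N(N+p) weights, so one expects that a constant multiple of N(N+p) observations will be enough. We show that this is wrong by a factor of order N when the observations are consecutive.

**Our contributions.** The first three results concern exact data and tanh ESNs without hidden bias, started at the zero state.

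(1) For every input in general position, we construct a contractive N-neuron ESN with leakage rate one whose output is exactly zero for order N²(N+p) consecutive steps and nonzero afterwards.

(2) We prove a matching converse for almost every input and all leakage rates. Both bounds extend to arbitrary masks through a single covering number.

(3) We deduce the range of sizes in which perfect realization guarantees exact recovery, for unregularized cascades with finitely many distinct layers. Beyond this range, no imputation algorithm has such a guarantee.

(4) We show that the converse fails for approximate realizations when p ≥ 2, and fails for arbitrary initial states.

## 2 RELATED WORKS

The closest result is that of Sontag (2002). For an analytic family with P parameters, 2P+1 generic, independently chosen experiments distinguish any two members that can be distinguished at all. Grohs & Trödler (2026a) study finite-sample identifiability of feedforward tanh networks, where that bound applies, and they treat finite precision in (2026b). Samples along one trajectory share their inputs, so Sontag's theorem does not cover them. We show that order P^{3/2} consecutive samples are necessary and sufficient for scalar-input ESNs. The last step of our converse adapts Sontag's dimension count.

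Identification from one experiment is the subject of the theory of universal inputs (Sussmann, 1979). Boullé et al. (2026) prove a zero-one law for recovering the coefficients of a prescribed dictionary from one experiment. Albertini & Sontag (1993) recover the weights of nondegenerate discrete-time recurrent networks from their complete input-output behavior. We know of no earlier sharp bound on the length of a run that distinguishes all ESNs of a given size, including degenerate ones.

Two ingredients come from feedforward theory. Linear independence of tanh units is due to Sussmann (1992) for one layer, and to Fefferman (1994) and Vlačić & Bölcskei (2021) for deep networks. Lemma C.1 is a form of that result, which we derive from a theorem of Ax (1971). Fitting M values with O(√M) neurons is also known (Yun et al., 2019). Lemma A.1 adapts the method of Madden & Thrampoulidis (2024), who combine a full-rank Jacobian with a cancelling copy of the network. The new steps are to reuse each fitted zero for order N time steps, and to prove that no ESN can do better.

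## 3 BACKGROUND: IMPUTATION UNDER A REALIZATION ASSUMPTION

### 3.1 ECHO STATE NETWORKS AND MASKS

**Notations.** The input is u₁,…,u_T ∈ ℝ^p and is fully observed. The target is a scalar series, observed on a nonempty set O ⊂ {1,…,T}. Several targets can be treated row by row. The spike e_s equals 1 at time s and 0 elsewhere.

**Networks.** Throughout, an *ESN of dimension N* is a system

$$r_0=0,\qquad r_t=(1-\alpha)r_{t-1}+\alpha\tanh(Ar_{t-1}+Bu_t),\qquad y_t=c^\top r_t+b,\tag{1}$$

with r_t ∈ ℝ^N, α ∈ (0,1], and spectral norm ‖A‖ < 1. This is the tanh layer of LV, started at rest. Let N₀(y) be the least dimension of an ESN whose output on the given input is y. This is LV's minimal realization dimension at tolerance zero.

**Inputs.** An input is in *general position* if u_t ≠ ±u_{t'} for t ≠ t', and any min(p,T) snapshots are linearly independent. For p = 1, this says that the numbers |u_t| are distinct and nonzero. Lebesgue-almost every input is in general position.

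**Window count.** Let ν_L(O) be the least number of intervals of L consecutive integers that cover O. The greedy cover, which starts each interval at the first uncovered point, is optimal. Its intervals are disjoint, and their left endpoints are observed times at least L apart. Splitting intervals shows that

$$\nu_L(O)\le k\,\nu_{L'}(O)\quad\text{for every integer }k\ge L'/L.\tag{2}$$

### 3.2 THE DL-DRCN ITERATION

The *reservoir space* V_k of layer k is spanned by its neuron trajectories and the constant series. Let H_k be the orthogonal projector onto V_k, and let Q be the coordinate projector onto the missing times. For a true series ȳ, the unregularized iteration starts from any completion y^{(0)} of the data and sets

$$y^{(k+1)}=(I-Q)\bar y+QH_ky^{(k)}.\tag{3}$$

Layer k is *perfect* if ȳ ∈ V_k. We take the ridge parameter to be zero, since otherwise no nonzero series has zero projection error. We also omit the washout. With a washout, Corollary 4.5(i) holds with O replaced by the observed times that remain.

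## 4 THE LIMIT OF EXACT IMPUTATION

### 4.1 A CRITERION FOR ARBITRARY MASKS

**Definition 4.1.** A missing time s is *N-recoverable* if any two series with N₀ ≤ N that agree on O also agree at s.

Equivalently, some procedure returns the correct value at s for every series with N₀ ≤ N. No limit is placed on its computing time.

**Theorem 4.2** (Recovery threshold). *Let s be a missing time with s > min O, and put L = min(N,s).*

*(i) Suppose N ≥ 12 and ν_L(O) ≤ N(N+p)/1500. For every input in general position, some ESN with α = 1 and dimension at most N has output 0 on O and 1 at s. In particular, s is not N-recoverable.*

*(ii) Suppose ν_L(O) > 10N(N+p). For almost every input, s is N-recoverable.*

*(iii) Suppose ν_N(O) > 10N(N+p), whether or not any time is missing. For almost every input, any two ESNs of dimension at most N that agree on O have the same output for all inputs and all times.*

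*Proof.* For (i), half of the neurons produce a signal with one exact zero just before each covering window. The other half form a chain whose output vanishes whenever this signal has vanished recently. Each fitted zero thus silences a whole window. Appendices A and B give the construction. Parts (ii) and (iii) follow from the next proposition and a dimension count, given in Appendix D. ∎

The exceptional null sets do not depend on the networks. The weights may therefore be chosen after seeing the input, as they are in the definition of N₀.

**Proposition 4.3** (Response time). *Suppose that two ESNs of dimension at most N have a difference of outputs that, from rest, depends on the input at some time. Then, from every pair of initial states, their difference after 2N steps is a nonconstant function of those 2N inputs.*

*Proof.* Every cancellation between neurons that holds from some state also holds from rest. From rest, the span of the reachable states stops growing after 2N steps. These are Lemmas C.2 and C.4, applied to the two networks side by side. ∎

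### 4.2 CONSEQUENCES FOR IDENTIFICATION AND FOR DL-DRCN

**Corollary 4.4** (Length of an identifying run). *If T > 10N²(N+p), almost every input of length T distinguishes all input-output maps of ESNs of dimension at most N. If N ≥ 12 and T ≤ N⌊N(N+p)/1500⌋, no input in general position does so.*

*Proof.* For O = {1,…,T} we have ν_N(O) = ⌈T/N⌉, so the first claim is Theorem 4.2(iii). For the second, extend the input in general position to time s = max(T+1,N). Part (i) gives a nonzero input-output map that agrees with the zero map on the original run. ∎

**Corollary 4.5** (Range of validity of DL-DRCN).

*(i) Suppose ν_N(O) > 10N(N+p). For almost every input, iteration (3) converges geometrically to ȳ whenever its layers come from a finite set of perfect layers of dimension at most N.*

*(ii) Assume the hypotheses of Theorem 4.2(i), and let z be the output constructed there. Let ȳ be any series realized with α = 1 in dimension N′. Then one layer of dimension at most N′+N is perfect for every series ȳ+λz, λ ∈ ℝ. Repeating this layer does not converge to ȳ unless y^{(0)}−ȳ is orthogonal to z.*

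*Proof.* For perfect layers, the error δ^{(k)} = y^{(k)}−ȳ satisfies δ^{(k+1)} = QH_kQδ^{(k)}. If ‖QH_kQ‖ = 1, then V_k contains a nonzero series that vanishes on O. Theorem 4.2(iii) excludes this, which proves (i).

For (ii), place the two networks side by side. Then Qz = H_kz = z, so ⟨δ^{(k)},z⟩ does not depend on k. ∎

All the series ȳ+λz have the same observations, so changing the algorithm cannot repair (ii). Using layers of minimal dimension does not help either. If the truth is z and the missing values are initialized to zero, every cascade returns zero forever. Corollary 4.3 of LV therefore needs an additional hypothesis. Its proof treats masking as a uniformly strict contraction, which fails on series supported on the missing times.

## 5 EXAMPLES

### 5.1 SCALAR INPUTS

The following statements hold for almost every scalar input as T → ∞.

**Dense masks.** Suppose |O| ≥ ρT for a fixed ρ > 0, and let s ≥ T^{1/3} be missing, with s > min O. Then ρT/L ≤ ν_L(O) ≤ 2T/L. By Theorem 4.2, s is N-recoverable if N < (ρT/20)^{1/3}, and is not if N ≥ 55T^{1/3}. Block missing and random missing thus have thresholds of the same order.

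**Subsampling.** Suppose instead that only the multiples of some m ≤ T^{1/3} are observed. For L ≤ T^{1/3} we have ν_L(O) ≥ T/(2(L+m)) ≥ T^{2/3}/4. The threshold is still of order T^{1/3}. For this guarantee, about T^{2/3} evenly spaced observations are as useful as T−1 observations, up to a constant factor in N.

**A single spike.** Let 2 ≤ s ≤ T be the only missing time. Then T/(2L) ≤ ν_L(O) ≤ 2T/L, and Theorem 4.2 gives

$$N_0(e_s)=\Theta\Big(\max\big\{T^{1/3},\sqrt{T/s}\big\}\Big).$$

At the length T = 8000 of LV's Rössler record, Proposition B.1 with n = 26 and L = 12 realizes any spike after time 12 with 114 neurons. LV uses 500 to 1000 neurons per layer for that record.

### 5.2 WHY EXACTNESS AND THE INITIAL STATE MATTER

**Proposition 5.1.** *Let p,T ≥ 2 and let the input be in general position. For every α, each spike e_s is a limit of outputs of ESNs of dimension four.*

*Proof.* Take A = 0. For a time j, choose w orthogonal to u_j and to no other snapshot. As λ → ∞, the series

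$$t\mapsto\tanh(\lambda w^\top u_t+u_j^\top u_t)-\tanh(\lambda w^\top u_t)$$

tends to tanh(‖u_j‖²)e_j. With four neurons, αcᵀtanh(Bu_t) can therefore tend to e_s−(1−α)e_{s+1}, where the last term is omitted if s = T. Taking b = 0 in (1), the output tends to e_s. ∎

Arbitrarily tall spikes thus have ε-realizations of dimension four for every ε > 0. Hence the error bound in Theorem 4.2 of LV cannot depend only on ε, the size, the input and the mask.

**Proposition 5.2.** *Suppose the initial state may be chosen freely, and let 1+log₂T ≤ s ≤ T with T ≥ 2. For every input, e_s is realized exactly with α = 1 and O(log²T) neurons.*

*Proof.* Take the fewest initial primes π₁,…,π_k whose product is at least T. Then k ≤ s, and Chebyshev's estimate gives Σπ_j = O(log²T). Build a ring of π_j neurons with weights 1/2 and one nonzero initial entry. One of its neurons, κ^{(j)}, is nonzero exactly on a residue class modulo π_j of our choice.

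With ψ as in (5) below and η > 0 small, put x^{(0)} = κ^{(1)} and

$$x^{(j)}_0=0,\qquad x^{(j)}_t=\psi\big(\eta x^{(j-1)}_{t-1},\,\eta\kappa^{(j)}_{t-1}\big),\qquad 1\le j\le k.$$

Then x_t^{(k)} ≠ 0 exactly when t ≥ k and κ^{(j)}_{t−k+j−1} ≠ 0 for all j. Choose the residues so that this holds at t = s. By the Chinese remainder theorem, it holds at no other time in {1,…,T}. Rescale the readout. ∎

## 6 CONCLUSION

For tanh ESNs started at rest, worst-case exact imputation is governed by the number of windows of length min(N,s) needed to cover the observations. For dense masks, scalar inputs and s ≥ T^{1/3}, the resulting threshold is N ≍ T^{1/3}. Below it, DL-DRCN with finitely many distinct perfect layers recovers the series. Above it, no algorithm can guarantee recovery from the realization assumption alone.

**Limitations and future works.** The counterexample uses α = 1. If α is fixed below one, as in LV's experiments, our positive results still hold, but we do not know whether they are sharp. The constructed weights depend on the input and the readout may be very large, so we make no claim that a randomly drawn reservoir fails. The constants are not optimized.

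## REFERENCES

- F. Albertini and E. D. Sontag. Identifiability of discrete-time neural networks. *Proc. European Control Conference*, 1993.
- J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.
- N. Boullé, D. Halikias, S. E. Otto and A. Townsend. A zero-one law for one-shot system identification. arXiv:2607.15832, 2026.
- C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 1994.
- P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026a.
- P. Grohs and M. Trödler. Limitations of learning tanh neural networks with finite precision. arXiv:2606.11104, 2026b.
- LV. *Layer-Varying Deep Reservoir Computing Architecture*. Manuscript.
- L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM Journal on Mathematics of Data Science* 6, 2024.
- E. D. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *Journal of Nonlinear Science* 12, 2002.
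- H. J. Sussmann. Single-input observability of continuous-time systems. *Mathematical Systems Theory* 12, 1979.
- H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics* 376, 2021.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS* 9, 1996.
- C. Yun, S. Sra and A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*, 2019.

## A Interpolation by a Contractive Reservoir

We use the following fact of Sussmann (1992).

**(S)** If all w_j ≠ 0 and the pairs (w_j,θ_j) are distinct up to sign, then the functions 1 and tanh(w_jτ+θ_j) of τ ∈ ℝ are linearly independent.

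**Lemma A.1.** *Let the input be in general position, let S ⊂ {1,…,T} satisfy |S| ≤ n(n+p), and let γ ∈ ℝ^S. Some ESN of dimension 3n, with α = 1, b = 0 and ‖A‖ < 1/2, has output γ on S.*

*Proof.* Choose w so that the numbers v_t = wᵀu_t have distinct nonzero absolute values, and set v₀ = 0. Let Φ be the T × (p+n) matrix with rows

$$\phi_t=\big(w_1^\top u_t,\dots,w_p^\top u_t,\ \tanh(\mu_1v_{t-1}),\dots,\tanh(\mu_nv_{t-1})\big).$$

For a set R of at most p+n times, let Δ_R be the minor on the rows R and the first |R| columns, with Δ_∅ = 1.

We choose the columns in turn so that every Δ_R is nonzero. For |R| = l, expansion along column l gives

$$\Delta_R=\sum_{t\in R}\pm\Delta_{R\setminus\{t\}}\Phi_{tl},$$

and all coefficients are nonzero by induction. If l ≤ p, general position makes this a nonzero linear function of w_l. If l > p, then R contains a time t ≥ 2, and (S) makes it a nonzero analytic function of μ_{l−p}. A generic choice works for all R at once.

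For λ > 0 and Θ = (θ₁,…,θ_n) with θ_i ∈ ℝ^{p+n}, put

$$G_t(\Theta)=\sum_{i=1}^n\Big[\tanh(i\lambda v_t+\theta_i^\top\phi_t)-\tanh(i\lambda v_t)\Big].$$

This is the output of a network made of the 2n displayed neurons and the n neurons tanh(μ_jv_t). Its nonzero recurrent weights are entries of Θ. Moreover, G(0) = 0 and

$$\frac{\partial G_t}{\partial\theta_{il}}(0)=\operatorname{sech}^2(i\lambda v_t)\,\Phi_{tl}.$$

Write |S| = m₁+…+m_n with 0 ≤ m_i ≤ p+n. Keep the rows t ∈ S and the columns (i,l) with l ≤ m_i. By Laplace expansion, this square matrix has determinant

$$\sum_{(R_1,\dots,R_n)}\pm\prod_{i=1}^n\Big(\Delta_{R_i}\prod_{t\in R_i}\operatorname{sech}^2(i\lambda v_t)\Big),\tag{4}$$

where the sum runs over ordered partitions of S with |R_i| = m_i.

As λ → ∞, each term is asymptotic to a nonzero constant times

$$\exp\Big(-2\lambda\sum_i i\sum_{t\in R_i}|v_t|\Big).$$

Exactly one partition minimizes the double sum, namely the one that assigns larger |v_t| to smaller i. In any other partition, exchanging two times strictly lowers the sum. Hence (4) is nonzero for large λ.

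Fix such a λ. The map Θ ↦ (G_t(Θ))_{t∈S} is a submersion at 0. For small τ > 0, it therefore takes the value τγ at some Θ of Euclidean norm below 1/2. Divide the readout by τ. ∎

## B A Reservoir That Is Silent on the Observations

The construction uses the function

$$\psi(x,y)=\tanh(x+y)+\tanh(x-y)-2\tanh x=-\frac{2XY^2(1-X^2)}{1-X^2Y^2},\tag{5}$$

where X = tanh x and Y = tanh y. The second expression follows from the addition formula. It shows that ψ(x,y) = 0 exactly when xy = 0.

**Proposition B.1.** *Let the input be in general position, let s be missing, and let 1 ≤ L < s. If ν_L(O)+L+1 ≤ n(n+p), then some ESN with α = 1 and dimension 3(n+L) has output 0 on O and 1 at s.*

*Proof.* Take the greedy cover of O by intervals [a,a+L−1]. If one of them contains s, replace it by [s−L,s−1] and [s+1,s+L]. We obtain at most ν_L(O)+1 intervals that cover O and avoid s. For each of them, a−1 is nonnegative and lies outside W = [s−L,s−1].

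Lemma A.1 provides 3n neurons with a linear readout g that equals 1 on W and vanishes at all the positive times a−1. We also have g₀ = 0, and we set g_t = 0 for t < 0.

For η > 0, define x^{(0)} = g and

$$x_0^{(j)}=0,\qquad x^{(j)}_t=\psi\big(\eta x^{(j-1)}_{t-1},\,\eta g_{t-1}\big),\qquad 1\le j\le L.$$

Each x^{(j)} is a linear readout of three new neurons. Their preactivations are linear in the previous state, with weights O(η). Hence ‖A‖ < 1 for small η.

By (5) and induction on j, we have x_t^{(j)} ≠ 0 exactly when g_{t−1},…,g_{t−j} are all nonzero. If t lies in a covering interval [a,a+L−1], then a−1 ∈ [t−L,t−1], so x_t^{(L)} = 0. Since g = 1 on W, we have x_s^{(L)} ≠ 0. Rescale this readout. ∎

**Proof of Theorem 4.2(i).** Put n = ⌊N/6⌋ ≥ 2 and L′ = min(n,s−1). Then N ≤ 9n and L ≤ 9L′. By (2),

$$\nu_{L'}(O)\le\frac{9N(N+p)}{1500}\le\frac{729}{1500}\,n(n+p)\le\frac{n(n+p)}2.$$

Also L′+1 ≤ n+1 ≤ n(n+p)/2. Proposition B.1 applies with L′ and uses at most 6n ≤ N neurons. ∎

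## C Response Time from an Arbitrary State

We use Theorem 3 of Ax (1971) in the following form. Let f₁,…,f_M be real analytic functions on ℝ^k that are ℚ-linearly independent modulo constants. Then the field ℝ(f₁,…,f_M,e^{f₁},…,e^{f_M}) has transcendence degree over ℝ at least M plus the generic rank of the Jacobian of f.

**Lemma C.1.** *Let a₁,…,a_m be functions of v ∈ ℝ^k, where each a_j is an affine combination of the coordinates and of tanh a₁,…,tanh a_{j−1}. Choose one representative from each class of nonconstant a_j under equality up to sign. Then 1, the coordinates, and the hyperbolic tangents of the representatives are linearly independent.*

*Proof.* Consider the additive group generated, modulo constants, by the coordinates and the functions 2a_j. It is finitely generated and torsion-free. Choose a basis f₁,…,f_M consisting of integer combinations of the generators, and put X_i = e^{f_i}.

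Then e^{2a_j} = κ_jX^{n_j} with κ_j > 0 and n_j ∈ ℤ^M. Thus every tanh a_j lies in ℝ(X). It follows that every a_j, and hence every f_i, lies in ℝ(v,X). The Jacobian of f has rank k, because the coordinates belong to the group. By Ax's theorem, the k+M functions v and X are algebraically independent.

A linear relation among the listed functions is therefore an identity of rational functions in independent variables v and X. The coefficients of v must vanish. Substitute X_i = e^{2ξ_iτ}, with real ξ_i that are linearly independent over ℚ. Then tanh a_j becomes tanh(⟨n_j,ξ⟩τ + ½ log κ_j). The representatives satisfy the hypotheses of (S), so the remaining coefficients vanish. ∎

Now consider a system on ℝ^d of the form

$$r_t=F(r_{t-1},u_t)=Dr_{t-1}+\Lambda h_t,\qquad h_t=\tanh a_t,\qquad a_t=Ar_{t-1}+Bu_t.\tag{6}$$

Here Λ is diagonal with entries in (0,1], it commutes with A, and D = I−Λ. Two ESNs placed side by side have this form even when their leakage rates differ.

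A superscript x denotes the initial state, and all quantities are regarded as functions of the input. Unrolling gives

$$r^x_t=D^tx+\sum_{l\le t}D^{t-l}\Lambda h^x_l,\qquad a^x_t=AD^{t-1}x+Bu_t+\sum_{l<t}D^{t-1-l}\Lambda A\,h^x_l.\tag{7}$$

By Lemma C.1, any linear form in (u,h₁,…,h_k) that is constant from the state x is a combination of the following *elementary forms*, with t,t′ ≤ k:

- h_{t,i}, where a^x_{t,i} is constant;
- h_{t,i} ∓ h_{t′,j}, where a^x_{t,i} = ±a^x_{t′,j} is nonconstant.

From the state 0, a zero input leaves the system at rest. Constant preactivations are then zero. Moreover, prefixing the input with zeros merely delays the trajectory.

**Lemma C.2.** *If a linear form in (u,h₁,…,h_k) is constant from some state x, then it is identically zero from the state 0. In particular, if cᵀr^x_k is constant, then cᵀr⁰_k ≡ 0.*

*Proof.* We use induction on k, the case k = 0 being immediate. It suffices to treat an elementary form.

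By (7), a^x_{t,i} is a constant plus a linear form in (u,h₁,…,h_{k−1}). The coefficients of this form do not depend on x, and the constant is zero when x = 0. The induction hypothesis therefore gives two implications. If a^x_{t,i} is constant, then a⁰_{t,i} ≡ 0. If a^x_{t,i} = ±a^x_{t′,j}, then a⁰_{t,i} = ±a⁰_{t′,j} with the same sign. In both cases the elementary form vanishes from rest. The last assertion follows from (7). ∎

In the next two lemmas the initial state is 0.

**Lemma C.3.** *If a_{t,i} = ±a_{t′,j} with t′ < t, then a_{t,i} ≡ 0. Consequently, in any linear form in (u,h₁,…,h_k) that vanishes identically, the input coefficients are zero, and the part belonging to each time is a combination of elementary forms of that time.*

*Proof.* The first assertion for all t ≤ k implies the second for k, since each elementary form then involves only one time.

We prove the first assertion by induction on t. Write A_i and B_i for the i-th rows of A and B. By (7), a_{t,i} ∓ a_{t′,j} is a vanishing linear form in (u,h₁,…,h_{t−1}). Its u_t part is B_iu_t, and its h_{t−1} part is Λ_{ii}A_ih_{t−1}. The second assertion for t−1 gives B_i = 0 and A_ih_{t−1} ≡ 0. Prefixing inputs with zeros gives A_ih_l ≡ 0 for every l < t. Now (7) yields a_{t,i} ≡ 0. ∎

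**Lemma C.4.** *Let E_k be the linear span of the values of r_k. Then E₀ ⊂ E₁ ⊂ ⋯, and E_k = E_d for all k ≥ d.*

*Proof.* The inclusions follow by prefixing a zero input. We claim that F(E_k × ℝ^p) ⊂ E_{k+1}.

Let c be orthogonal to E_{k+1}, so that cᵀDr_k + cᵀΛh_{k+1} ≡ 0. By Lemma C.3, the two terms vanish separately. In particular, cᵀD vanishes on E_k.

The second term is a combination of elementary forms of time k+1. These arise from identities a_{k+1,i} ≡ 0 or a_{k+1,i} ≡ ±a_{k+1,j}. Such identities are linear in (r_k,u_{k+1}), so they extend to the span E_k × ℝ^p of the values of this pair. Hence cᵀΛ tanh(Ar+Bu) = 0 on that span. Thus cᵀF vanishes there, which proves the claim.

If E_k = E_{k+1}, the claim shows that E_k is invariant, so the chain is constant from k onward. Since E₀ = {0}, this happens for some k ≤ d. ∎

## D Recovery from Sufficiently Many Windows

Call a set *definable* if it is given by a first-order formula over ℝ involving polynomials and the exponential function. These sets form an o-minimal structure (Wilkie, 1996). We use three standard consequences (van den Dries, 1998, Chapters 3 and 4):

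- A definable subset of ℝ^m with empty interior has dimension below m, and a definable set of dimension below m is Lebesgue null.
- Projections do not increase dimension.
- If all fibers of a projection have dimension at most k, the set has dimension at most k plus the dimension of its image.

**Proof of Theorem 4.2(ii) and (iii).** In part (iii), put L = N. Pad the two ESNs to dimension N and place them side by side. Their difference is the output cᵀr_t+b of a system (6) with d = 2N. It is described by a parameter θ ∈ ℝ^P, where

$$P=2(N^2+Np+N+1)+1.$$

Put ℓ = 2L. By (2), ν_ℓ(O) ≥ 5N(N+p)+1 ≥ P+2. Discarding the first left endpoint of the greedy cover leaves observed times t₁,…,t_{P+1} with t_j−t_{j−1} ≥ ℓ, where t₀ = 0.

Call θ *active* if cᵀr⁰_ℓ is not identically zero. This is a definable condition. Fix an active θ, and let Z_j ⊂ ℝ^{pt_j} be the set of input prefixes whose output vanishes at t₁,…,t_j.

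Project Z_j onto its first t_j−ℓ snapshots. The image lies in the product of Z_{j−1} and a Euclidean space. On each fiber, the state x at time t_j−ℓ is fixed. By Lemma C.2, the output at t_j is then a nonconstant analytic function of the last ℓ snapshots. Its zero set has empty interior, so the fiber has dimension at most pℓ−1. Induction gives dim Z_j ≤ pt_j−j.

Consider the definable set of pairs (θ,u) such that θ is active and the output vanishes on O. Its dimension is at most

$$P+pT-(P+1)=pT-1.$$

Its projection onto the inputs is therefore null.

For an input outside this null set, any two ESNs that agree on O give an inactive θ. This means that c is orthogonal to E_{2L}.

If L = N, Lemma C.4 shows that cᵀr_t vanishes for all inputs and times. The difference of the outputs is then the constant b, which is zero because O is nonempty. This proves (iii), and (ii) for s ≥ N.

If L = s, then E_t ⊂ E_{2L} for all t ≤ s, so the difference equals b at all these times. One of them is observed, since s > min O. Hence b = 0, and the outputs agree at s. ∎
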